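\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\ta}{\theta_{\alpha}}
\newcommand{\vta}{\vartheta_{\alpha}}
\newcommand{\vh}{\widehat{\vartheta}}
\newcommand{\vt}{\widetilde{\vartheta}}
\newcommand{\ah}{\widehat{a}_\gamma}
\newcommand{\at}{\widetilde{a}_\gamma}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cA}{(\mathcal{A}_\gamma)}
\newcommand{\cB}{(\mathcal{B}_\gamma)}
\newcommand{\cM}{(\mathcal{M}_b)}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\as}{\qquad\text{a.s.}}
\newcommand{\liml}{\overset{\mathcal{L}}{\longrightarrow}}

\begin{document}
\title[Sharp conditions for superquantile algorithms]
{Necessary and sufficient conditions in the limit theorems for stochastic superquantile algorithms}
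\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the standard and the convexified two-time-scale algorithms for superquantile estimation studied by Bercu, Costa and Gadat. For the convexified algorithm, we give necessary and sufficient conditions on the steps and on the moments for the quadratic strong law, the law of iterated logarithm and the central limit theorem, whenever the distribution function behaves like a power at the quantile. Atoms and vanishing densities are allowed. We also find the exact range of steps in which these results only require the quantile to be unique, as well as the threshold up to which the standard algorithm shares them.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{S-I}

The superquantile, or conditional value at risk, is one of the most widely used measures of risk. When the data arrive sequentially, it can be estimated by coupling the Robbins-Monro quantile algorithm \cite{RM} with a second recursion that averages the tail. The limit theorems available for such procedures require a smooth density that is positive at the quantile, more than two moments, and a restricted range of steps.

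Let $X$ be a real random variable with distribution function $F$, whose positive part $X_+$ is integrable. For $\alpha\in\,]0,1[$, its quantile and its superquantile \cite{RU} are
\begin{equation*}
\ta=\inf\{\theta : F(\theta)\geq\alpha\}
\qquad\text{and}\qquad
\vta=\ta+\frac{\dE[(X-\ta)_+]}{1-\alpha}.
\end{equation*}
For continuous $F$, $\vta$ coincides with $\dE[X\,|\,X\geq\ta]$. We assume throughout that the quantile is unique, in the sense that $F(\theta)>\alpha$ for all $\theta>\ta$.

Our purpose is to determine when the quadratic strong law (QSL), the law of iterated logarithm (LIL) and the central limit theorem (CLT) of Bercu, Costa and Gadat \cite{BCG} hold. The main result, Theorem \ref{T-MAIN}, replaces their sufficient conditions by necessary and sufficient ones, for a much larger class of distributions.

Section \ref{S-O} recalls the algorithms and what is known about them. Our results are stated in Section \ref{S-MR}, and Section \ref{S-MA} describes the method. The proofs occupy Sections \ref{S-AS} and \ref{S-AN}. Three examples are discussed in Section \ref{S-E}.

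%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Overview of existing literature}
\label{S-O}

Given independent copies $(X_n)$ of $X$, the quantile is estimated by
\begin{equation*}
\theta_{n+1}=\theta_n-a_n\bigl(\rI_{\{X_{n+1}\leq\theta_n\}}-\alpha\bigr).
\end{equation*}
The standard and the convexified estimators of the superquantile are
\begin{align*}
\vh_{n+1}&=\vh_n+b_n\bigl(Y_{n+1}-\vh_n\bigr), &
Y_{n+1}&=\frac{X_{n+1}}{1-\alpha}\rI_{\{X_{n+1}>\theta_n\}},\\
\vt_{n+1}&=\vt_n+b_n\bigl(Z_{n+1}-\vt_n\bigr), &
Z_{n+1}&=\theta_n+\frac{(X_{n+1}-\theta_n)_+}{1-\alpha}.
\end{align*}
The initial values are square integrable and independent of the data. In the whole paper,
\begin{equation}
\label{STEPS}
a_n=\frac{a_1}{n^a},\qquad b_n=\frac{b_1}{n^b},\qquad 0<a<1,\qquad 0<b\leq1,
\end{equation}
where $a_1,b_1>0$, and $b_1>1/2$ if $b=1$. Put
\begin{equation*}
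(\nu^2,\ell_n)=
\begin{cases}
\bigl(b_1^2/(2b_1-1),\ \log\log n\bigr) & \text{if } b=1,\\
\bigl(b_1/2,\ (1-b)\log n\bigr) & \text{if } b<1,
\end{cases}
\end{equation*}
and
\begin{equation*}
B_n=\sum_{k=1}^n\frac1{k^b},\qquad
\phi_n=\Bigl(\frac{2\ell_n}{n^b}\Bigr)^{1/2},\qquad
\tau_\alpha^2=\frac{\mathrm{Var}((X-\ta)_+)}{(1-\alpha)^2}.
\end{equation*}
When $\dE[X_+^2]<\infty$, the three properties of an estimator $(\vartheta_n)$ that we study are
\begin{gather}
\lim_{n\to\infty}\frac1{B_n}\sum_{k=1}^n(\vartheta_k-\vta)^2=\nu^2\tau_\alpha^2\as \tag{QSL}\\
\limsup_{n\to\infty}\frac{\vartheta_n-\vta}{\phi_n}=-\liminf_{n\to\infty}\frac{\vartheta_n-\vta}{\phi_n}=\nu\tau_\alpha\as \tag{LIL}\\
n^{b/2}(\vartheta_n-\vta)\liml\cN(0,\nu^2\tau_\alpha^2). \tag{CLT}
\end{gather}

Bardou, Frikha and Pag\`es \cite{BFP} introduced the convexified algorithm with one time scale and proved a CLT for its averaged version. Theorems 3.2 and 3.3 of Bercu, Costa and Gadat \cite{BCG} state the QSL and the LIL for both estimators when $1/2<a<b\leq1$. They assume a moment of order $>2$ and a density that is positive at $\ta$ and has a bounded derivative. With a moment of order $>2/a$, their Theorem 3.4 gives the joint asymptotic normality with $\theta_n$.

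Subsequent work keeps a positive Lipschitz density. Costa and Gadat \cite{CG} obtained risk bounds and a CLT for a variant in which $\theta_n$ is averaged, for the same range of steps. They also bounded the moments of $\theta_n-\ta$ for all $0<a<1$. In a nested simulation framework with $b_n=1/(n+1)$, Cr\'epey, Frikha and Louzi \cite{CFL} showed that the mean square error of $\vt_n$ is $O(n^{-\min(1,2a)})$. Together with Pag\`es \cite{CFLP}, they proved a CLT for $1/2<a\leq1$ under a moment of order $>2$.

Outside the regular setting, Zwingmann and Holzmann \cite{ZH} showed that low regularity of $F$ at $\ta$ does not affect the limit law of the empirical superquantile. We shall see that the recursive estimators enjoy this property only for suitable steps. We refer to \cite{YBR} for Robbins-Monro type procedures without a positive slope at the root, and to \cite{BCCP} for bounds in expectation on the last iterate of one-dimensional subgradient methods.

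%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main results}
\label{S-MR}

We shall use the following assumptions, in which $\gamma\geq0$.
\begin{itemize}
\item[$\cA$] There is $c>0$ such that $|F(\ta+x)-\alpha|\geq c|x|^\gamma$ for all small $x\neq0$.
\item[$\cB$] As $x\downarrow0$, $|F(\ta\pm x)-\alpha|/x^\gamma$ converges to some $c_\pm\in\,]0,\infty[$.
\item[$\cM$] $\dE[X_+^2]<\infty$ if $b=1$, and $\dE\bigl[(X_+^2/\log(2+X_+))^{1/b}\bigr]<\infty$ if $b<1$.
\end{itemize}
Of course $\cB$ implies $\cA$. A positive derivative of $F$ at the single point $\ta$ gives $(\mathcal{B}_1)$. The value $\gamma=0$ corresponds to an atom, and $\gamma>1$ to a vanishing density. The two critical exponents are
\begin{equation*}
\at=1-\frac b2\,\frac{\gamma-1}{\gamma+1}
\qquad\text{and}\qquad
\ah=\frac b2\,\frac{\gamma+1}{\gamma},
\end{equation*}
with $\widehat a_0=\infty$. Note that $a<\ah$ implies $a<\at$. Indeed, $\at\geq1$ if $\gamma\leq1$, whereas
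\begin{equation}
\label{ORDER}
\ah\leq\frac{\gamma+1}{2\gamma}<\frac{\gamma+3}{2(\gamma+1)}\leq\at\qquad\text{if }\gamma>1.
\end{equation}

Let $(\vartheta_n^*)$ be the oracle obtained by replacing $\theta_n$ with $\ta$ in the definition of $(\vt_n)$. Put $\beta=b_1$ if $b=1$ and $\beta=\infty$ if $b<1$. For $a<\beta$, let
$$
\mu=\frac{\alpha a_1}{2(1-a/\beta)}.
$$
We begin with the exact almost sure distance to the oracle. No second moment is needed here.

\begin{thm}
\label{T-REP}
If $\cB$ holds and $a<\min(\ah,\beta)$, then
\begin{equation}
\label{REP1}
\lim_{n\to\infty}n^a\bigl(\vt_n-\vartheta_n^*\bigr)=\frac{\mu}{1+\gamma}\as
\end{equation}
If $a\leq b/2$, then, without any regularity assumption,
\begin{equation}
\label{REP2}
\lim_{n\to\infty}n^a\bigl(\vt_n-\vh_n\bigr)=\mu\as
\end{equation}
\end{thm}

Our main result is the following characterization.

\begin{thm}
\label{T-MAIN}
Assume $\cB$ and $\dE[X_+^2]<\infty$. Then, for the convexified estimator $(\vt_n)$,
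\begin{align}
\text{the QSL holds}\quad&\Longleftrightarrow\quad b/2<a<\at, \label{IFFQSL}\\
\text{the LIL holds}\quad&\Longleftrightarrow\quad b/2\leq a\leq\at\ \text{ and }\cM\text{ holds}. \label{IFFLIL}
\end{align}
The same equivalences are true for the standard estimator $(\vh_n)$ when $\gamma>0$ and $a<\ah$. For the implications from right to left, $\cB$ can be weakened to $\cA$, and $\gamma=0$ is allowed for both estimators.
\end{thm}

\begin{rem}
Suppose that $F'(\ta)$ exists and is positive, so that $\widetilde a_1=1$ and $\widehat a_1=b$. The QSL then holds under a second moment of $X_+$, for $b/2<a<1$ in the case of $(\vt_n)$ and for $b/2<a<b$ in the case of $(\vh_n)$. In particular, Theorem 3.2 of \cite{BCG} is true without a density, without a moment of order $>2$, and without any condition on the left tail.
\end{rem}

For some steps, regularity can be dispensed with altogether.

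\begin{thm}
\label{T-FREE}
Assume only that $\dE[X_+^2]<\infty$. Then $(\vt_n)$ satisfies the QSL if
$$
b/2<a\leq1-b/2.
$$
Under $\cM$, it satisfies the LIL if
$$
b/2\leq a\leq1-b/2,
$$
and so does $(\vh_n)$ if $a=b/2$. For steps outside either displayed range, the corresponding property of $(\vt_n)$ fails for some bounded $X$.
\end{thm}

\begin{rem}
With $a_n=a_1/\sqrt n$ and $b_n=b_1/n$, both estimators thus obey the LIL for every distribution with a unique quantile and $\dE[X_+^2]<\infty$. For $b=1$, no other exponent $a$ has this property. This exponent lies outside the range considered in \cite{BCG}.
\end{rem}

When the moment conditions fail, the limit theorems cannot be saved by changing the constants.

\begin{thm}
\label{T-MOM}
If $b<1$ and $\cM$ fails, then both estimators satisfy
\begin{equation}
\label{DIV}
\limsup_{n\to\infty}\frac{|\vartheta_n-\vta|}{\phi_n}=\infty\as
\end{equation}
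Suppose now that $b\leq 1$, $\dE[X_+^2]=\infty$, $\cA$ holds and $b/2<a<\at$. Then $(\vt_n)$ satisfies \eqref{DIV}, and both $n^{b/2}|\vt_n-\vta|$ and $B_n^{-1}\sum_{k\leq n}(\vt_k-\vta)^2$ tend to infinity in probability. The same is true for $(\vh_n)$ if $a<\ah$.
\end{thm}

\begin{rem}
\label{R-CORR}
For $b<1$, the LIL is stated under a moment of order $p>2$ in Theorem 3.3 of the arXiv version of \cite{BCG}. By \eqref{DIV}, this is not enough. The proof given there uses the convergence of a series with general term of order $n^{-bp/2}$, which requires $p>2/b$.
\end{rem}

The next result explains the restriction $a<\ah$. Let
$\sigma_\alpha^2=\mathrm{Var}(X\rI_{\{X>\ta\}})/(1-\alpha)^2$.

\begin{thm}
\label{T-STD}
Assume $\cB$ with $\gamma>0$, $\dE[X_+^2]<\infty$ and $a>\ah$.
\begin{itemize}
\item[(i)] If $2\gamma(1-a)>b(\gamma-1)$, then $(\vh_n)$ satisfies the QSL, and under $\cM$ the LIL, with $\sigma_\alpha$ in place of $\tau_\alpha$.
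\item[(ii)] If $2\gamma(1-a)<b(\gamma-1)$ and $\ta\neq0$, then $B_n^{-1}\sum_{k\leq n}(\vh_k-\vta)^2$ tends to infinity on an event of positive probability.
\end{itemize}
\end{thm}

\begin{rem}
For a smooth positive density and $1/2<b<a<1$, the change of variance in (i) was announced in Remark 3.2 of \cite{BCG}. For $b=1$, the inequality in (ii) follows from $a>\ah$. The remaining cases for $(\vh_n)$, such as $a=\ah$, are not treated here. Neither is the step $a_n=a_1/n$.
\end{rem}

We end with the asymptotic normality.

\begin{thm}
\label{T-AN}
Theorems \ref{T-MAIN}, \ref{T-FREE} and \ref{T-STD}(i) remain true when the QSL is replaced by the CLT. Moreover, if $f=F'(\ta)$ exists and is positive, $\dE[X_+^2]<\infty$ and $b/2<a<b$, then both estimators satisfy
\begin{equation}
\label{JOINT}
\begin{pmatrix} n^{a/2}(\theta_n-\ta)\\ n^{b/2}(\vartheta_n-\vta)\end{pmatrix}
\liml\cN\left(0,\begin{pmatrix} a_1\alpha(1-\alpha)/(2f)&0\\0&\nu^2\tau_\alpha^2\end{pmatrix}\right).
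\end{equation}
\end{thm}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Our martingale and pathwise approach}
\label{S-MA}

We take from \cite{BCG} the splitting of the error into a weighted martingale and a drift. Their Taylor expansions are replaced by exact identities and by a pathwise inequality that only uses the monotonicity of $F$.

Let $\cF_n$ be generated by the initial values and $X_2,\dots,X_n$. For random sequences, $O$ and $o$ are understood almost surely. The letter $C$ denotes a constant that may change from line to line.

\subsection{The weights.}
Fix $n_0\geq3$ with $b_{n_0}<1$. For a sequence $(u_k)$ and $n\geq n_0$, put
$$
P_n=\prod_{k=n_0}^n(1-b_k)^{-1},\qquad w_{n,k}=\frac{b_kP_k}{P_n},\qquad S_n[u_k]=\sum_{k=n_0}^nw_{n,k}u_k .
$$
Then $S_n[u_k]=(1-b_n)S_{n-1}[u_k]+b_nu_n$ and $\sum_kw_{n,k}\leq1$. If $b=1$, $P_n$ is of exact order $n^{b_1}$. If $b<1$, then $\log P_n\sim b_1B_n$ and $b_nP_n$ eventually increases to infinity, so that $\max_kw_{n,k}=b_n$ for large $n$. We set $\lambda=2-1/\beta$. Observe that $\beta=\lim nb_n>b/2$ and $\nu^2=b_1/\lambda$.

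\begin{lem}
\label{L-W}
{\rm(i)} Let $s<\beta$. Then $n^s=o(P_n)$. If $n^su_n\to u$, then $n^sS_n[u_k]\to u/(1-s/\beta)$. If $u_n=O(n^{-s})$, then $S_n[u_k]=O(n^{-s})$.

{\rm(ii)} Let $0\leq s<\beta-b/2$ and $v_n=\sum_{k=n_0}^nb_k^2P_k^2k^{-2s}$. Then
$$
v_n\sim\frac{b_nP_n^2n^{-2s}}{\lambda-2s/\beta}\qquad\text{and}\qquad\log\log v_n\sim\ell_n.
$$
In particular,
\begin{equation}
\label{LIND}
n^b\sum_kw_{n,k}^2\to\nu^2\qquad\text{and}\qquad n^b\max_kw_{n,k}^2\to0.
\end{equation}

{\rm(iii)} For $c\geq0$, there is $C$ such that for every sequence $(x_n)$,
\begin{equation}
\label{ABEL}
\bigl|S_n[k^c(x_{k+1}-x_k)]\bigr|\leq n^cb_n|x_{n+1}|+C\,S_n\bigl[k^cb_k|x_k|\bigr].
\end{equation}
This is $o(n^{-s})$ as soon as $s<\beta$ and $x_n=o(n^{b-c-s})$.
\end{lem}

\begin{proof}
As $P_{n-1}=(1-b_n)P_n$ and $1/n=b_n(1/\beta+o(1))$, we have
\begin{align*}
P_nn^{-s}-P_{n-1}(n-1)^{-s}&=b_nP_nn^{-s}\bigl(1-s/\beta+o(1)\bigr),\\
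b_nP_n^2n^{-2s}-b_{n-1}P_{n-1}^2(n-1)^{-2s}&=b_n^2P_n^2n^{-2s}\bigl(\lambda-2s/\beta+o(1)\bigr).
\end{align*}
In the stated ranges of $s$, the sequences $P_nn^{-s}$ and $b_nP_n^2n^{-2s}$ eventually increase to infinity. The Stolz-Ces\`aro theorem and the growth of $P_n$ give (i) and (ii). The second limit in \eqref{LIND} holds because $(v_n-v_{n-1})/v_n\to0$ and $v_n\to\infty$. Finally, $q_k=k^cb_kP_k$ satisfies $|q_k-q_{k-1}|\leq Cb_kq_k$. A summation by parts yields \eqref{ABEL}, and the last claim follows from (i).
\end{proof}

Call $(R_n)$ \emph{negligible} if $R_n=o(\phi_n)$ and $\sum_{k\leq n}R_k^2=o(B_n)$ almost surely, and $n^{b/2}R_n\to0$ in probability. Adding such a sequence to an estimator, or shifting its index by one, affects none of the QSL, the LIL and the CLT. Every sequence that is $o(n^{-b/2})$ is negligible, in particular $1/P_n$.

\subsection{The decomposition.}
Let $e_n=\theta_n-\ta$ and
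$$
h(x)=F(\ta+x)-\alpha,\qquad \Psi(x)=\int_0^xh(y)\,dy.
$$
The function $h$ is nondecreasing, $|h|\leq1$, and $xh(x)>0$ for $x\neq0$. Hence $0\leq\Psi(x)\leq xh(x)$. We write
$$
g_{n+1}=\rI_{\{X_{n+1}\leq\theta_n\}}-\alpha=h(e_n)+V_{n+1},
$$
where $(V_n)$ is a martingale difference sequence bounded by $1$.

For every $x$, the map $\theta\mapsto\theta+(x-\theta)_+/(1-\alpha)$ is Lipschitz with constant $1/(1-\alpha)$. By Fubini's theorem, $\dE[Z_{n+1}|\cF_n]=\vta+\Psi(e_n)/(1-\alpha)$. Therefore
\begin{equation}
\label{DECZ}
Z_{n+1}-\vta=\xi_{n+1}+\eta_{n+1}+\frac{\Psi(e_n)}{1-\alpha},
\qquad \xi_{n+1}=\ta-\vta+\frac{(X_{n+1}-\ta)_+}{1-\alpha},
\end{equation}
where the $\xi_n$ are i.i.d.\ and centered with variance $\tau_\alpha^2\leq\infty$, and $(\eta_n)$ is a martingale difference sequence with $|\eta_{n+1}|\leq2|e_n|/(1-\alpha)$. Set
$$
T_n=S_n[\xi_{k+1}]\qquad\text{and}\qquad D_n=\frac{S_n[\Psi(e_k)]}{1-\alpha}\geq0.
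$$
Then $\vartheta^*_{n+1}-\vta=T_n+O(1/P_n)$ and
\begin{equation}
\label{DEC}
\vt_{n+1}-\vta=T_n+D_n+S_n[\eta_{k+1}]+O(1/P_n).
\end{equation}
The two estimators are linked by the identity
\begin{equation}
\label{ZY}
(1-\alpha)(Z_{n+1}-Y_{n+1})=\theta_ng_{n+1}=\ta g_{n+1}+e_ng_{n+1}.
\end{equation}
Both terms on the right telescope. Indeed, $g_{n+1}=(e_n-e_{n+1})/a_n$. Expanding $e_{n+1}^2$ and using $g_{n+1}^2=\alpha(1-\alpha)+(1-2\alpha)g_{n+1}$, we also get
\begin{equation}
\label{ENERGY}
e_ng_{n+1}=\frac{\alpha(1-\alpha)}2a_n+\frac{e_n^2-e_{n+1}^2}{2a_n}+\frac{1-2\alpha}2(e_n-e_{n+1}).
\end{equation}
The first device is familiar from the averaging method \cite{PJ}, and the second from regret bounds for online gradient descent \cite{Zin}.

\subsection{A pathwise bound on the quantile algorithm.}
Let $\rho_n=(a_n\log n)^{1/(1+\gamma)}$ if $\gamma\leq1$. If $\gamma>1$, let
$$
\rho_n=(a_n\log n)^{1/(1+\gamma)}+n^{-r},\qquad r=\frac{1-a}{\gamma-1}.
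$$
The next lemma is a quantitative form of the classical last exit argument for one-dimensional recursions.

\begin{lem}
\label{L-KEY}
Almost surely, $e_n\to0$ and
\begin{equation}
\label{PSI1}
\Psi(e_n)=O(a_n\log^2n)+o(n^{a-1}).
\end{equation}
Under $\cA$, we also have almost surely
\begin{equation}
\label{PSI2}
e_n=O(\rho_n)\qquad\text{and}\qquad\Psi(e_n)=O\bigl(a_n\log^2n+\rho_n^{1+\gamma}\bigr).
\end{equation}
\end{lem}

\begin{proof}
Put $m=\lfloor n/2\rfloor$, so that $a_n\leq a_k\leq3a_n$ for $m\leq k\leq n$. For $m\leq j\leq n$, the Azuma-Hoeffding inequality shows that
\begin{equation}
\label{AZ}
\Bigl|\sum_{k=j}^{n-1}a_kV_{k+1}\Bigr|\leq9a_n\sqrt{(n-j)\log n}
\end{equation}
fails with probability at most $2n^{-4}$. By the Borel-Cantelli lemma, \eqref{AZ} holds almost surely for all large $n$ and all $m\leq j\leq n$. Fix such an $n$.

Suppose that $0<y<e_n$. Let $j$ be the smallest index in $[m,n]$ such that $e_k>y$ for all $j\leq k\leq n$. Since $h(e_k)\geq h(y)>0$ for these $k$,
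\begin{align}
e_n&\leq e_j-(n-j)a_nh(y)+9a_n\sqrt{(n-j)\log n}\label{EXIT1}\\
&\leq e_j-\frac{(n-j)a_nh(y)}2+\frac{41a_n\log n}{h(y)}.\label{EXIT2}
\end{align}
If $j>m$, then $e_j\leq y+3a_n$, and \eqref{EXIT2} gives $(e_n-y)h(y)\leq44a_n\log n$. If $j=m$ and $h(y)>4|e_m|/(na_n)$, the first two terms in \eqref{EXIT2} have a nonpositive sum, and the same bound follows. The case $e_n<y<0$ is symmetric. Thus, for all $y$ strictly between $0$ and $e_n$,
\begin{equation}
\label{KEY}
|h(y)|\leq\max\Bigl(\frac{44a_n\log n}{|e_n-y|},\ \frac{4|e_m|}{na_n}\Bigr).
\end{equation}

Letting $y\to0$ in \eqref{EXIT1} and in its symmetric version, we find $|e_n|\leq|e_m|+12a_n\sqrt{n\log n}$. After at most $\log_2n$ iterations, this gives
$$
e_n=O\bigl((1+n^{1/2-a})\log^{3/2}n\bigr)=o(na_n).
$$
If $|e_n|\geq\delta>0$ along a subsequence, \eqref{KEY} with $y=e_n/2$ would force $h(\delta/2)=0$ or $h(-\delta/2)=0$. Hence $e_n\to0$. Integrating \eqref{KEY} and using $|h|\leq1$, we obtain for large $n$
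\begin{equation}
\label{PSI3}
\Psi(e_n)\leq\int_0^1\min\Bigl(1,\frac{44a_n\log n}t\Bigr)dt+\frac{4|e_ne_m|}{na_n}
=O(a_n\log^2n)+\frac{4|e_ne_m|}{na_n},
\end{equation}
which proves \eqref{PSI1}.

Assume $\cA$ and put $u_n=|e_n|/\rho_n$. Note that $\rho_m=O(\rho_n)$. By \eqref{KEY} with $y=e_n/2$, for large $n$, either $u_n\leq C$ or $|e_n|^\gamma\leq Cn^{a-1}|e_m|$. Consider the second case. If $\gamma\leq1$, then $|e_n|\leq|e_n|^\gamma$, so $u_n\leq Cn^{a-1}u_m\leq u_m$. If $\gamma>1$, then $n^{a-1}\leq\rho_n^{\gamma-1}$, so $u_n^\gamma\leq Cu_m$, and thus $u_n\leq u_m$ or $u_n^{\gamma-1}\leq C$. In all cases $u_n\leq\max(C,u_m)$, and $(u_n)$ is bounded by induction. As $n^{a-1}\rho_n^2=O(\rho_n^{1+\gamma})$, \eqref{PSI3} completes the proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of the almost sure convergence results}
\label{S-AS}

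\subsection{Two martingale lemmas.}
We use the strong law for martingales \cite{Duflo} in the following form: a locally square integrable martingale $(M_n)$ satisfies $M_n=O(1)+o(\langle M\rangle_n)$ almost surely. In the next two lemmas, $(\zeta_n)$ is a martingale difference sequence,
$$
\Sigma_n=\dE[\zeta_{n+1}^2|\cF_n]\qquad\text{and}\qquad N_n=S_n[\zeta_{k+1}].
$$
Unlike the martingale QSL of \cite{Bercu} used in \cite{BCG}, the first lemma needs no moment of order $>2$.

\begin{lem}
\label{L-QSL}
Assume that $\Sigma_n=O(1)$ and $n^{-1}\sum_{k\leq n}\zeta_{k+1}^2\to\tau^2<\infty$ almost surely. Then
\begin{equation}
\label{QSLM}
\frac1{B_n}\sum_{k=n_0}^nN_k^2\to\nu^2\tau^2
\qquad\text{and}\qquad
\frac1{B_n}\sum_{k=n_0}^n\frac{N_k}{k^{b/2}}\to0\as
\end{equation}
\end{lem}

\begin{proof}
Let $U_n=N_n^2/b_n$ and $Q_n=\sum_{k=n_0}^{n-1}N_k^2$. We have
$$
U_k-U_{k-1}=-\lambda_kN_{k-1}^2+2(1-b_k)N_{k-1}\zeta_{k+1}+b_k\zeta_{k+1}^2,
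$$
where $\lambda_k=1/b_{k-1}-(1-b_k)^2/b_k\to\lambda$. Sum over $k$. The middle terms form a martingale with predictable variation $O(Q_n)$. By summation by parts, the last terms add up to $(b_1\tau^2+o(1))B_n$. Hence $U_n+\lambda Q_n=b_1\tau^2B_n+o(B_n+Q_n)$. It follows that $Q_n=O(B_n)$ and
\begin{equation}
\label{UQ}
U_n+\lambda Q_n=b_1\tau^2B_n+o(B_n).
\end{equation}

Fix $0<\delta<1$. The sum of $b_j$ over the indices $j<n$ such that $B_j\geq(1-\delta)B_n$ is equivalent to $\delta b_1B_n$. Since $\sum_{j<n}b_jU_j=Q_n=O(B_n)$, one of these indices $j=j(n)$ satisfies $U_j=O(1)$. Subtracting \eqref{UQ} at time $j$ from \eqref{UQ} at time $n$, and using $Q_j\leq Q_n$, we get $U_n\leq\delta b_1\tau^2B_n+o(B_n)$. So $U_n=o(B_n)$, and \eqref{UQ} gives the first limit.

For the second one, we sum the relation
$$
k^{b/2}N_k-(k-1)^{b/2}N_{k-1}=-\Bigl(\frac{b_1\lambda}2+o(1)\Bigr)\frac{N_{k-1}}{(k-1)^{b/2}}+\frac{b_1\zeta_{k+1}}{k^{b/2}}.
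$$
The left-hand side contributes $O(1+\sqrt{U_n})=o(B_n)$. The last terms form a martingale with predictable variation $O(B_n)$, which is therefore $o(B_n)$. The $o(1)$ also contributes $o(B_n)$, because $\sum_{k\leq n}k^{-b/2}|N_k|=O(B_n)$ by the Cauchy-Schwarz inequality.
\end{proof}

\begin{lem}
\label{L-SMALL}
Let $0\leq s<\beta-b/2$. Assume that $|\zeta_{n+1}|\leq A_nn^{-s}$, where $(A_n)$ is adapted and almost surely bounded. Then $N_n=O(n^{-s}\phi_n)$ almost surely. If $s=0$ and $\Sigma_n\to0$ almost surely, then $(N_n)$ is negligible.
\end{lem}

\begin{proof}
Suppose first that $|\zeta_{n+1}|\leq Kn^{-s}$ for a constant $K$, and that $\Sigma_n\leq n^{-2s}$. Put $M_n=P_nN_n$ and $t_j=(2^{-j}\log j)^{1/2}$, and let $v_n$ be as in Lemma \ref{L-W}(ii). We have
\begin{equation}
\label{KOL}
\frac{(v_n-v_{n-1})\log\log v_n}{v_n}=O(b_n\ell_n)\to0.
\end{equation}
So, for large $j$, $t_j|M_n-M_{n-1}|\leq1$ for all $n$ such that $v_n\leq2^j$. As $\exp(u)\leq1+u+u^2$ on $[-1,1]$, the sequences $\exp(\pm t_jM_n-t_j^2v_n)$ are supermartingales on this range of $n$. The maximal inequality gives
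$$
\dP\Bigl(\max_{n:\,v_n\leq2^j}|M_n|>3\sqrt{2^j\log j}\Bigr)\leq\frac2{j^2}.
$$
By the Borel-Cantelli lemma and Lemma \ref{L-W}(ii), $\limsup n^s|N_n|/\phi_n\leq C$, where $C$ does not depend on $K$.

In general, we apply this to $\delta^{-1}\zeta_{n+1}\rI_{\{A_n\leq K,\,n^{2s}\Sigma_n\leq\delta^2\}}$. On the event where the indicator is eventually $1$, the truncation changes $N_n$ by $O(1/P_n)=o(n^{-s-b/2})$, so $\limsup n^s|N_n|/\phi_n\leq C\delta$. Taking $\delta=K\to\infty$ proves the first claim.

Let $s=0$ and $\Sigma_n\to0$. Taking $K\to\infty$ and then $\delta\to0$ gives $N_n=o(\phi_n)$. The strong law applied to $\zeta_{n+1}^2-\Sigma_n$ shows that Lemma \ref{L-QSL} applies with $\tau=0$. Lastly, $N_n$ differs by $O(1/P_n)$ from $S_n[\zeta_{k+1}\rI_{\{\Sigma_k\leq\delta^2\}}]$, whose second moment is at most $C\delta^2n^{-b}$ by \eqref{LIND}. Hence $n^{b/2}N_n\to0$ in probability.
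\end{proof}

Since $e_n\to0$, both $S_n[\eta_{k+1}]$ and $S_n[e_kV_{k+1}]$ are negligible. Thus \eqref{DEC} becomes
\begin{equation}
\label{DEC2}
\vt_{n+1}-\vta=T_n+D_n+R_n,\qquad(R_n)\text{ negligible}.
\end{equation}

\subsection{The oracle.}
Condition $\cM$ is the one found by Lai \cite{Lai} for delayed sums of length $n^b$; see also \cite{BM} for summability methods. The LIL below is the counterpart for our weights, and it is proved by the usual truncation method.

\begin{lem}
\label{L-OR}
Let $\zeta_n=\psi(X_n)$ be centered with variance $\tau^2<\infty$, where $\psi(x)-x_+/(1-\alpha)$ is bounded. Then $N_n=S_n[\zeta_{k+1}]$ satisfies \eqref{QSLM}. Under $\cM$, we also have $\limsup\pm N_n/\phi_n=\nu\tau$ almost surely.
\end{lem}

\begin{proof}
The first claim follows from Lemma \ref{L-QSL} and the strong law of large numbers. For the second, fix $\delta>0$ and write $\zeta_n=\zeta_n'+\zeta_n''$, where both terms are centered functions of $X_n$, $\zeta_n'$ is bounded and $\dE[(\zeta_n'')^2]\leq\delta^2$. The standard deviation $\tau'$ of $\zeta'_n$ satisfies $|\tau'-\tau|\leq\delta$.

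Kolmogorov's LIL \cite{Stout} concerns independent centered variables whose partial sums $M_n$ have variances $s_n^2\to\infty$, the $n$th variable being bounded by a constant that is $o(s_n/\sqrt{\log\log s_n^2})$. It states that $\limsup\pm M_n/\sqrt{2s_n^2\log\log s_n^2}=1$ almost surely. By \eqref{KOL} with $s=0$, it applies to the variables $b_kP_k\zeta'_{k+1}$, unless they vanish. In either case,
$$
\limsup_{n\to\infty}\pm S_n[\zeta'_{k+1}]/\phi_n=\nu\tau'\as
$$
It is thus enough to show that, with $C$ independent of $\delta$,
\begin{equation}
\label{TAIL}
\limsup_{n\to\infty}|S_n[\zeta''_{k+1}]|/\phi_n\leq C\delta\as
\end{equation}

Let $b=1$. By the Hartman-Wintner LIL \cite{Stout}, the partial sums $x_n$ of $(\zeta_n'')$ satisfy $|x_n|\leq2\delta\sqrt{n\ell_n}$ for large $n$. Then \eqref{TAIL} follows from \eqref{ABEL} with $c=0$, the monotonicity of $\ell_n$, and Lemma \ref{L-W}(i) with $s=1/2$.

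Let $b<1$ and $\kappa_n=\sqrt{n^b\log n}$. The number of indices $n$ with $\kappa_n<x$ is of exact order $(x^2/\log x)^{1/b}$. Hence, for each $\epsilon>0$,
\begin{equation}
\label{SERIES}
\cM\quad\Longleftrightarrow\quad\sum_n\dP(X_+>\epsilon\kappa_n)<\infty.
\end{equation}
So $\max_{k\leq n}|\zeta''_{k+1}|=o(\kappa_n)$. Almost surely, for large $n$, $S_n[\zeta''_{k+1}]$ is then equal to
$$
\overline N_n=\sum_kw_{n,k}\overline\zeta_{n,k},\qquad
\overline\zeta_{n,k}=\zeta''_{k+1}\rI_{\{|\zeta''_{k+1}|\leq\epsilon\kappa_n\}}.
$$
Fix $2<p<2/b$, so that $m_p=\dE[|\zeta''_k|^p]<\infty$, and let $t=\kappa_n/\delta$. For large $n$, $w_{n,k}\leq b_n$, whence $|tw_{n,k}\overline\zeta_{n,k}|\leq(\epsilon b_1/\delta)\log n$. Moreover, $|\dE[\overline\zeta_{n,k}]|\leq\delta^2/(\epsilon\kappa_n)$. The inequality $\exp(u)\leq1+u+u^2+|u|^p\exp|u|$, independence and $\sum_kw_{n,k}\leq1$ give
$$
\log\dE\bigl[\exp(\pm t\overline N_n)\bigr]\leq\frac\delta\epsilon+b_1\log n+m_p\,n^{\epsilon b_1/\delta}\,t^pb_n^{p-1}.
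$$
The last term tends to zero if we choose $\epsilon$ with $\epsilon b_1/\delta<b(p/2-1)$. By Markov's inequality, $\dP(t|\overline N_n|>(b_1+2)\log n)=O(n^{-2})$. As $(\log n)/t=\delta\phi_n/\sqrt{2(1-b)}$, the Borel-Cantelli lemma yields \eqref{TAIL}.
\end{proof}

\subsection{The case of slowly decreasing quantile steps.}

\begin{lem}
\label{L-GAP}
Assume that $a\leq b/2$, or that $\cA$ holds and $a<\ah$. If $a<\beta$, then
\begin{equation}
\label{EG}
n^aS_n[e_kg_{k+1}]\to(1-\alpha)\mu\as
\end{equation}
If $a\leq b/2$, then \eqref{REP2} holds. If $a>b/2$, then $\vt_n-\vh_n=o(n^{-b/2})$ almost surely.
\end{lem}

\begin{proof}
Suppose that $\cA$ holds and $a<\ah$. This inequality means that $a/(1+\gamma)>a-b/2$. When $\gamma>1$, it also gives $a<(\gamma+1)/(2\gamma)$, that is, $r>a/(1+\gamma)$. By \eqref{PSI2},
\begin{equation}
\label{RATE}
e_n=O(n^{-t})\qquad\text{for some }t>\max(0,a-b/2).
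\end{equation}
So $e_n=o(n^{b/2-a})$. This is also true when $a\leq b/2$, since $e_n\to0$.

We apply Lemma \ref{L-W}(iii) to $g_{k+1}=(e_k-e_{k+1})/a_k$ and to \eqref{ENERGY}. For every $s\leq a$ with $s<\beta$, we get
$$
S_n[g_{k+1}]=o(n^{-b/2}),\qquad S_n[e_kg_{k+1}]=\frac{\alpha(1-\alpha)}2S_n[a_k]+o(n^{-s}).
$$
The choice $s=a$ and Lemma \ref{L-W}(i) give \eqref{EG}. With $s=\min(a,b/2)$, \eqref{ZY} leads to
$$
\vt_{n+1}-\vh_{n+1}=\frac\alpha2S_n[a_k]+o(n^{-s}).
$$
The last two claims follow from Lemma \ref{L-W}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-REP}]
Only \eqref{REP1} remains. As $a<\beta$, we may take $t<\beta-b/2$ in \eqref{RATE}. By Lemma \ref{L-SMALL}, $S_n[\eta_{k+1}]$ and $S_n[e_kV_{k+1}]$ are $O(n^{-t}\phi_n)=o(n^{-a})$. Then \eqref{EG} gives $n^aS_n[e_kh(e_k)]\to(1-\alpha)\mu$. In particular, the nonnegative series $\sum b_kP_ke_kh(e_k)$ diverges. Under $\cB$, $\Psi(x)\sim xh(x)/(1+\gamma)$ as $x\to0$. By Toeplitz's lemma,
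\begin{equation}
\label{DSLOW}
n^aD_n\to\frac\mu{1+\gamma}\as
\end{equation}
We conclude with \eqref{DEC}, since $1/P_n=o(n^{-a})$.
\end{proof}

\subsection{The case of rapidly decreasing quantile steps.}
When $F$ is flat at $\ta$ and the steps are small, the noise may be too weak to bring $\theta_n$ across the quantile. The algorithm then follows its mean dynamics.

\begin{lem}
\label{L-TRAP}
Assume $\cB$ with $\gamma>1$ and $a>(\gamma+1)/(2\gamma)$. On an event of positive probability,
$$
\lim_{n\to\infty}n^re_n=\Bigl(\frac r{a_1c_+}\Bigr)^{1/(\gamma-1)}.
$$
\end{lem}

\begin{proof}
The assumption on $a$ means that $r<a-1/2$. Fix $r<t<a-1/2$. The series $W_n=\sum_{k\geq n}a_kV_{k+1}$ converges almost surely. By the Azuma-Hoeffding inequality, there is $c>0$ such that $\dP(|W_n|>n^{-t}\,|\,\cF_N)\leq2\exp(-cn^{2a-1-2t})$ for $n\geq N$. Hence, for all large $N$,
\begin{equation}
\label{QUIET}
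\dP\bigl(|W_n|\leq n^{-t}\text{ for all }n\geq N\,\big|\,\cF_N\bigr)\geq1/2 .
\end{equation}

Choose $x_0>0$ with $F(\ta+x_0)<1$, and $K$ with $\dP(e_1\geq-K)>0$. Consider the event, of positive probability, on which $e_1\geq-K$ and $X_2,\dots,X_N>\ta+x_0$. On it, $e_{k+1}=e_k+\alpha a_k$ whenever $k<N$ and $e_k\leq x_0$. So either $e_N\geq-K+\alpha\sum_{k<N}a_k$, or $e_N\geq x_0-a_j+\alpha\sum_{j<k<N}a_k$, where $j<N$ is the last index with $e_j>x_0$. Since $a_j\to0$ and $\sum a_k=\infty$, both bounds exceed $x_0/2$ for large $N$, uniformly in $j$. Thus $\dP(e_N\geq x_0/2)>0$ for all large $N$.

There is $C_0$ such that $0\leq h(x)\leq C_0\min(x,x^\gamma)$ for $x\geq0$. Choose $\delta>0$ with $C_0a_13^\gamma\delta^{\gamma-1}\leq r/2$. Take $N$ large enough that, in addition, for all $n\geq N$,
$$
n^{-t}\leq\delta n^{-r}\leq\frac{x_0}4,\qquad4C_0a_n\leq1,\qquad1-\frac r{2n}\geq\Bigl(1+\frac1n\Bigr)^{-r}.
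$$
Let $E$ be the intersection of $\{e_N\geq x_0/2\}$ with the event in \eqref{QUIET}, so that $\dP(E)>0$. The sequence $z_n=e_n-W_n$ satisfies $z_{n+1}=z_n-a_nh(e_n)$.

We claim that, on $E$, $z_n\geq\delta n^{-r}$ for all $n\geq N$. This holds for $n=N$. Assume it at time $n$, so that $0\leq e_n\leq z_n+\delta n^{-r}$. If $z_n\geq2\delta n^{-r}$, then $z_{n+1}\geq z_n(1-2C_0a_n)\geq\delta n^{-r}$. Otherwise $e_n\leq3\delta n^{-r}$, and since $a+r\gamma=1+r$,
$$
z_{n+1}\geq\delta n^{-r}-C_0a_n(3\delta n^{-r})^\gamma\geq\delta n^{-r}\Bigl(1-\frac r{2n}\Bigr)\geq\delta(n+1)^{-r}.
$$
This proves the claim. Consequently, $z_n\sim e_n\to0$ almost surely on $E$, and $z_{n+1}=z_n(1-(c_++o(1))a_nz_n^{\gamma-1})$. It follows that $z_{n+1}^{1-\gamma}-z_n^{1-\gamma}\sim(\gamma-1)c_+a_n$. Summing, we get $z_n^{1-\gamma}\sim a_1c_+n^{1-a}/r$, as required.
\end{proof}

\subsection{The sharp conditions.}

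\begin{proof}[Proof of Theorem \ref{T-MAIN}]
By Lemma \ref{L-OR}, the sequence $\vta+T_n$ satisfies the QSL, and also the LIL under $\cM$. In view of \eqref{DEC2}, we have to study $D_n$. For $\gamma>1$, note that $r(1+\gamma)-b/2$ has the sign of $\at-a$.

\smallskip\noindent
$\bullet$ \emph{Sufficiency, under $\cA$.}
If $b/2<a<\at$, \eqref{PSI2} gives $\Psi(e_n)=o(n^{-b/2})$. By Lemma \ref{L-W}(i), $D_n=o(n^{-b/2})$ is negligible. If $a=\at$, then $\gamma>1$ and $a>b/2$, and we get in the same way $D_n=O(n^{-b/2})=o(\phi_n)$. If $a=b/2$, \eqref{EG} and Lemma \ref{L-SMALL} show, without any regularity assumption, that
\begin{equation}
\label{DCRIT}
0\leq(1-\alpha)D_n\leq S_n[e_kg_{k+1}]-S_n[e_kV_{k+1}]=o(\phi_n).
\end{equation}
This settles the case of $(\vt_n)$. Lemma \ref{L-GAP} transfers the conclusions to $(\vh_n)$ when $a<\ah$.

\smallskip\noindent
$\bullet$ \emph{Necessity of $\cM$.}
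Only $b<1$ has to be considered. As $(\theta_n)$ is bounded, $Y_{n+1}$ and $Z_{n+1}$ are both equal to $(X_{n+1})_+/(1-\alpha)+O(1)$. For either estimator, on the event where $\vartheta_n-\vta=O(\phi_n)$, the recursion therefore gives
$$
(X_{n+1})_+=O(\phi_n/b_n)=O(\kappa_n).
$$
If $\cM$ fails, this event has probability zero, by \eqref{SERIES} and the second Borel-Cantelli lemma. Hence \eqref{DIV} holds. This argument uses neither $\cB$ nor a second moment.

\smallskip\noindent
$\bullet$ \emph{Necessity of the conditions on the steps.}
Suppose that $a\leq b/2$ or $a\geq\at$. We claim that there are constants $d\neq0$ and $s\leq b/2$ such that, on an event $E$ of positive probability,
\begin{equation}
\label{BIAS}
\vartheta_{n+1}-\vta=T_n+R_n+(d+o(1))n^{-s},
\end{equation}
where $(R_n)$ is negligible, and $s=b/2$ only if $a=b/2$ or $a=\at$.

If $a\leq b/2$, this holds almost surely with $s=a$, by \eqref{DSLOW} and \eqref{REP2}. Here $d=\mu/(1+\gamma)$ for $(\vt_n)$ and $d=-\gamma\mu/(1+\gamma)$ for $(\vh_n)$. If $a\geq\at$, then $\gamma>1$ and only $(\vt_n)$ is concerned. Lemma \ref{L-TRAP} applies by \eqref{ORDER}. On its event, $n^s\Psi(e_n)$ has a positive deterministic limit for $s=r(1+\gamma)\leq b/2$. So does $n^sD_n$, by Lemma \ref{L-W}(i). The claim is proved.

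On $E$, the two limits \eqref{QSLM} for $(T_n)$ show that $B_n^{-1}\sum_{k\leq n}(\vartheta_k-\vta)^2$ tends to $\nu^2\tau_\alpha^2+d^2$ if $s=b/2$, and to infinity if $s<b/2$. So the QSL fails. If $s<b/2$ and $\cM$ holds, then $T_n+R_n=O(\phi_n)$ and $\phi_n=o(n^{-s})$, so the LIL fails as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-FREE}]
If $b/2<a\leq1-b/2$, \eqref{PSI1} gives $\Psi(e_n)=o(n^{-b/2})$, so $(D_n)$ is negligible. If $a=b/2$, we use \eqref{DCRIT} and \eqref{REP2}. The positive statements then follow from \eqref{DEC2} and Lemma \ref{L-OR}.

For the converse, let $U$ be uniform on $[0,1]$, $\gamma>0$, and
\begin{equation}
\label{EXAMPLE}
X=\mathrm{sign}(U-\alpha)\,|U-\alpha|^{1/\gamma}.
\end{equation}
This bounded variable satisfies $\cB$. Since $\at\to1-b/2$ as $\gamma\to\infty$, Theorem \ref{T-MAIN} provides a counterexample for all steps outside the stated ranges.
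\end{proof}

\begin{proof}[Proof of Theorem \ref{T-MOM}]
The first statement was obtained in the proof of Theorem \ref{T-MAIN}. Under the assumptions of the second one, $\vartheta_{n+1}-\vta-T_n$ is still negligible, because \eqref{DEC2}, \eqref{PSI2} and Lemma \ref{L-GAP} require no second moment. Moreover, the $\xi_n$ have infinite variance.

Only $b=1$ remains to be considered for \eqref{DIV}. In that case,
$$
\sum_{k=n_0}^n\xi_{k+1}=\frac{T_n}{b_n}+\Bigl(1-\frac1{b_1}\Bigr)\sum_{k=n_0}^{n-1}T_k.
$$
On the event where $T_n=O(\phi_n)$, this sum is $O(\sqrt{n\log\log n})$. For i.i.d.\ variables with infinite variance, such a bound has probability zero, by Strassen's converse to the LIL \cite{Strassen}. This proves \eqref{DIV}.

Let $\chi$ be the characteristic function of $\xi_n$. By symmetrization and Fatou's lemma, $(1-|\chi(u)|^2)/u^2\to\infty$ as $u\to0$. So, for every $K$, $|\chi(u)|\leq\exp(-Ku^2)$ near the origin. By \eqref{LIND}, the characteristic function of $n^{b/2}T_n$ tends to zero at every nonzero point. Integrating it against the standard Gaussian law gives $\dE[\exp(-n^bT_n^2/2)]\to0$. Hence $n^{b/2}|\vartheta_n-\vta|\to\infty$ in probability. Finally, for every $K$, Toeplitz's lemma gives
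$$
\frac1{B_n}\sum_{k=1}^nk^{-b}\min\bigl(k^b(\vartheta_k-\vta)^2,K\bigr)\to K\quad\text{in }L^1,
$$
which proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-STD}]
As $\gamma>0$, we have $F(\ta)=\alpha$. Put $V^*_n=\rI_{\{X_n\leq\ta\}}-\alpha$ and
$$
\varepsilon_n=\xi_n-\frac{\ta V_n^*}{1-\alpha}=\frac{X_n\rI_{\{X_n>\ta\}}}{1-\alpha}-\vta .
$$
Lemma \ref{L-OR} applies to $(\varepsilon_n)$, whose variance is $\sigma_\alpha^2$. The bounded martingale differences $V_{n+1}-V^*_{n+1}$ satisfy
\begin{equation}
\label{VV}
\dE\bigl[(V_{n+1}-V_{n+1}^*)^2\,|\,\cF_n\bigr]\leq|h(e_n)|\to0\as
\end{equation}
By \eqref{DECZ}, \eqref{ZY} and Lemma \ref{L-SMALL}, there is a negligible $(R_n)$ such that
\begin{equation}
\label{DECSTD}
\vh_{n+1}-\vta=S_n[\varepsilon_{k+1}]+\frac{S_n[\Psi(e_k)-\theta_kh(e_k)]}{1-\alpha}+R_n .
\end{equation}
We have $\Psi(e_n)-\theta_nh(e_n)=O(\rho_n^\gamma)$, and $a>\ah$ means that $a\gamma/(1+\gamma)>b/2$.

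In case (i), we also have $\gamma r>b/2$ if $\gamma>1$. The middle term of \eqref{DECSTD} is therefore $o(n^{-b/2})$, and Lemma \ref{L-OR} concludes. In case (ii), we have $\gamma>1$, $\gamma r<b/2$ and $a>(\gamma+1)/(2\gamma)$. On the event of Lemma \ref{L-TRAP}, $\Psi(e_n)-\theta_nh(e_n)\sim-\ta c_+e_n^\gamma$. The middle term is then equivalent to a nonzero multiple of $n^{-\gamma r}$. The result follows because $B_n^{-1}\sum_{k\leq n}k^{-2\gamma r}\to\infty$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of the asymptotic normality results}
\label{S-AN}

The decompositions above reduce everything to weighted sums of independent variables.

\begin{proof}[Proof of Theorem \ref{T-AN}]
By \eqref{LIND} and Lindeberg's theorem,
\begin{equation}
\label{CLTT}
n^{b/2}T_n\liml\cN(0,\nu^2\tau_\alpha^2),
\end{equation}
and likewise for $S_n[\varepsilon_{k+1}]$ with $\sigma_\alpha^2$. Whenever we proved the QSL, the error differed from one of these two sums by a negligible sequence. The CLT therefore holds in all those cases.

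Conversely, assume $\cB$. If $a\leq b/2$, \eqref{BIAS} holds almost surely, and the CLT fails by \eqref{CLTT}. Let $a\geq\at$, and suppose that $(\vt_n)$ satisfies the CLT. By \eqref{DEC2} and \eqref{CLTT},
$$
\dE\bigl[\arctan(n^{b/2}(T_n+D_n))-\arctan(n^{b/2}T_n)\bigr]\to0.
$$
As $D_n\geq0$ and $(n^{b/2}T_n)$ is tight, $n^{b/2}D_n\to0$ in probability. This is impossible, since $\liminf n^{b/2}D_n>0$ on the event of Lemma \ref{L-TRAP}. The counterexamples for Theorem \ref{T-FREE} are again given by \eqref{EXAMPLE}.

We turn to \eqref{JOINT}. Let $S_n'$ and $w'_{n,k}$ be defined like $S_n$ and $w_{n,k}$, with the steps $fa_n$ in place of $b_n$, increasing $n_0$ if necessary. Lemmas \ref{L-W} and \ref{L-SMALL} apply to them with $\beta=\infty$. With $G(x)=h(x)-fx=o(x)$, we have $e_{n+1}=(1-fa_n)e_n-a_n(V_{n+1}+G(e_n))$. Hence
\begin{equation}
\label{LIN}
fe_{n+1}=-S'_n[V^*_{k+1}]-S_n'[V_{k+1}-V^*_{k+1}]-S_n'[G(e_k)]+o(n^{-a/2}).
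\end{equation}
By \eqref{VV} and Lemma \ref{L-SMALL}, the second term is $o(n^{-a/2})$ in probability.

For the third one, fix $0<\delta<f/2$ and $x_0>0$ such that $|G(x)|\leq\delta|x|$ on $[-x_0,x_0]$. For $n_0\leq N\leq n$, let $\Omega_n$ be the event that $|e_k|\leq x_0$ for all $N\leq k\leq n$, and let $\Omega_\infty=\bigcap_n\Omega_n$. Since $2xh(x)\geq fx^2$ on $[-x_0,x_0]$, the sequence $y_n=\dE[e_n^2\rI_{\Omega_n}]$ satisfies $y_{n+1}\leq(1-fa_n)y_n+a_n^2$. Lemma \ref{L-W}(i) gives $y_n\leq(1+o(1))a_n/f$, and then
$$
\dE\Bigl[\rI_{\Omega_\infty}\sum_{k=N}^nw'_{n,k}|G(e_k)|\Bigr]\leq\delta\sum_{k=N}^nw'_{n,k}\sqrt{y_k}\leq\delta(1+o(1))\sqrt{a_n/f}.
$$
The indices $k<N$ contribute $o(n^{-a/2})$, and $\dP(\Omega_\infty)\to1$ as $N\to\infty$. As $\delta$ is arbitrary, the third term of \eqref{LIN} is also $o(n^{-a/2})$ in probability.

It remains to consider the vector $(-n^{a/2}S'_n[V^*_{k+1}]/f,\ n^{b/2}T_n)$. By \eqref{LIND}, the variances of its coordinates tend to $a_1\alpha(1-\alpha)/(2f)$ and $\nu^2\tau_\alpha^2$. Moreover, $\sum_kw'_{n,k}w_{n,k}=O(b_n)$. For $b<1$, this follows from $w_{n,k}\leq b_n$. For $b=1$, $b_kP_k$ is of exact order $k^{b_1-1}$, and we apply Lemma \ref{L-W}(i) to $S'_n$. The covariance is thus $O(n^{(a-b)/2})$, which tends to zero. Lindeberg's theorem and the Cram\'er-Wold device give \eqref{JOINT}.
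\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}
\label{S-E}

\subsection{Discrete losses.}
Suppose that $F(\ta-)<\alpha<F(\ta)$ and $\dE[X_+^2]<\infty$, so that $(\mathcal{B}_0)$ holds. For $b=1$ and $1/2<a<1$, both estimators satisfy the QSL, the LIL and the CLT. In particular, $(\vh_n)$ converges to $\vta$, although $\dE[X\rI_{\{X>\ta\}}]/(1-\alpha)$ differs from $\vta$ whenever $\ta\neq0$.

\subsection{A vanishing density.}
Let $X$ be given by \eqref{EXAMPLE} with $\gamma=3$, so that its density is $3x^2$ near $\ta=0$. For $b=1$, the convexified estimator satisfies the QSL and the CLT exactly when $1/2<a<3/4$. It satisfies the LIL exactly when $1/2\leq a\leq3/4$.

\subsection{Heavy tails.}
Let $X$ have the Student distribution with three degrees of freedom, and let $1/2<a<b<2/3$. All the assumptions of Theorem 3.3 of \cite{BCG} are met, and both estimators satisfy the QSL and the CLT. However, $\cM$ fails because $2/b>3$. Both estimators therefore satisfy \eqref{DIV} instead of the LIL, which illustrates Remark \ref{R-CORR}.

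\end{document}
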